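# A Short Proof of Continuity for Digitized Hybrid Gates and Their Strictly Causal Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A digitized hybrid gate lets its delayed binary inputs select an ODE and reports whether one coordinate of the solution exceeds a threshold. Ferdowsi, Függer, Nowak, Schmid and Drmota showed that, for fixed initial data, the output of such a gate depends continuously on its inputs in the 1-norm on bounded time intervals. The ODEs must be continuous, bounded and Lipschitz in the state. Their trajectories, from any starting time, must stay in the state space and must not have infinitely many critical points that alternate about the threshold or lie on it.

In this paper, we give a shorter proof. Grönwall's inequality shows that a small change of the inputs affects the output only while the analog signal is close to the threshold, and the threshold itself is met only finitely often in bounded time. For finite circuits with positive pure delays, one fixed-point iteration then gives existence, uniqueness and continuity of executions, including those with feedback. It follows that no such circuit solves bounded short-pulse filtration.

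## 1. Introduction

Many systems are analog inside and digital at their interface. A water tank with a pump and a float switch is an example: one bit turns the pump on or off, the water level follows the corresponding *ordinary differential equation* (ODE), and another bit tells whether the level is above a mark. Logic gates admit the same description, with voltages in place of the water level. Ferdowsi et al. [1] call the resulting models *digitized hybrid gates*.

In this paper, we give a short proof of their main theorem, the continuity of the input-output map of such a gate, and of its consequences for circuits.

**Continuity and faithfulness.** Physical circuits cannot suppress short pulses within a bounded time, and a faithful delay model should share this limitation. Függer, Nowak and Schmid [4] formalized this test as *short-pulse filtration* (SPF). Függer et al. [3] showed that their involution delay model passes it: SPF is solvable in that model, but continuity rules out a bounded-time solution.

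The extension to digitized hybrid gates was obtained in [2] for trajectories with finitely many critical points, and in [1] under a weaker hypothesis that restricts only the *alternating* critical points. These are the only proofs we know of, and they follow the same three steps.

First, an induction over the switching times bounds the distance between two analog signals. Second, thresholding is shown to be continuous by cutting a signal into monotone pieces, inverting the pieces and adding up the errors [1, Lemmas 4 and 5, Theorem 6]. Third, feedback is treated by an event-driven simulation that assigns a causal depth to each transition. The circuit is unrolled into an acyclic one, and the two simulations are compared [1, Theorems 4.1–4.4].

**Detailed contributions.** Throughout, initial states and initial signal values are fixed. The ODEs are continuous, bounded and Lipschitz in the state, and their trajectories stay in the state space and do not have infinitely many alternating critical points. These are the hypotheses of [1], with two conventions made explicit: trajectories may start at any time, and critical points on the threshold count as alternating. Section 3 shows that the theorem is false without either convention.

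1. We prove the continuity of gates [1, Theorems 7 and 8] from a single estimate, inequality (2) below. No induction over switching times, monotone pieces or inverse functions are needed.
2. For finite circuits with positive pure delays, we obtain the unique execution [1, Theorem 4.1] and its continuous dependence on the inputs in one argument. Measuring progress by elapsed time removes the event simulation, the causal depths and the comparison theorem.
3. We deduce that neither these circuits nor acyclic ones solve bounded SPF [1, Theorems 4.2 and 4.4], even if the time bound applies only to the first output transition.

The tools are classical. The Grönwall estimate is the textbook argument for continuous dependence [5]. That a jump discontinuity is harmless when it is met only on a null set is familiar from the continuous mapping theorem of probability. Our iteration is the method of steps for delay equations, which also underlies the fixed-point semantics of causal timed systems [6, 7]. Its iterates take the place of the unrolled circuits of [1, 3]. A related continuity result, for delayed relay systems at weakly transversal periodic orbits, is [8, Lemma 4]. The final intermediate value argument is adapted from [1, 3], and the principle behind it goes back to Lamport and Palais [9] and Marino [10].

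We do not revisit the NOR gate models of [1, Sections 5 and 6], or the solvability of unbounded SPF, which [1] takes from [3].

**Paper organization.** Section 2 proves the basic estimate. Section 3 applies it to gates and compares our hypotheses with the wording of [1]. Section 4 treats circuits and SPF, and Section 5 concludes.

## 2. Thresholded Mode-Switched ODEs

In this section, we first show that the analog signal meets the threshold only finitely often in bounded time. We then bound the change of the digital output by the time spent near the threshold.

### 2.1. Modes and threshold times

A *step function* is a right-continuous, piecewise constant function on $[0,\infty)$ with finitely many jumps in each bounded interval. A *signal* is a step function $s$ with values in $\{0,1\}$, together with an *initial value* $s(0-)$. We set $s(t)=s(0-)$ for $t<0$ and call the jumps of $s$ its *transitions*.

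For step functions $a,b$ and $T>0$, let
$$d_T(a,b)=\lambda\{t\in[0,T] : a(t)\neq b(t)\},$$
where $\lambda$ is Lebesgue measure. For signals, this is the 1-norm of $a-b$ on $[0,T]$. For vectors of $c$ signals, that 1-norm lies between $d_T$ and $c\,d_T$. Continuity in the 1-norm is therefore the same as continuity with respect to $d_T$.

Fix an open set $U\subseteq\mathbb R^n$, an initial state $x_0\in U$, a threshold $\xi\in\mathbb R$, and a set $F$ of continuous functions $f:[0,\infty)\times U\to\mathbb R^n$, called *modes*. A *trajectory* is a solution $x:[p,q]\to U$ of $x'=f(t,x)$ for a single mode $f$, where $0\le p<q$. Write $\pi_1$ for the first coordinate and $\|\cdot\|$ for the Euclidean norm. We assume the following.

- **(A1)** For every $T$ there are $M,K\ge 0$ such that $\|f(t,x)\|\le M$ and $\|f(t,x)-f(t,y)\|\le K\|x-y\|$ for all $f\in F$, $t\in[0,T]$ and $x,y\in U$. In every mode, a solution started in $U$ at any time exists and stays in $U$ at all later times.
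- **(A2)** No trajectory has infinitely many alternating critical points. That is, for $h=\pi_1x-\xi$, there is no strictly monotone sequence $t_0,t_1,\dots$ in $(p,q)$ with
$$h'(t_i)=0\quad\text{and}\quad \operatorname{sgn}h(t_{i+1})=-\operatorname{sgn}h(t_i)\qquad\text{for all } i\ge0,$$
where $\operatorname{sgn}0=0$.

A *mode-switch signal* is a step function $a:t\mapsto a_t$ with values in $F$. By (A1) and the Picard–Lindelöf uniqueness theorem, solving the ODEs on the successive intervals where $a$ is constant gives a unique continuous function $x_a$ with
$$x_a(t)=x_0+\int_0^t a_\tau\bigl(\tau,x_a(\tau)\bigr)\,d\tau. \tag{1}$$
Put $h_a=\pi_1x_a-\xi$. The *digital output* $o_a$ is the indicator function of $\{t: h_a(t)>0\}$.

**Lemma 1.** *Under (A1) and (A2), the function $h_a$ has finitely many zeros in every interval $[0,T]$.*

*Proof.* Suppose not. Then infinitely many zeros lie in one bounded open interval on which $a$ is constant. Among them, choose a strictly monotone sequence $z_0,z_1,\dots$ whose members are either all critical points of $h_a$ or all noncritical.

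In the first case, this sequence violates (A2), because all its signs are $0$.

In the second case, $h_a$ changes sign at $z_{2i+1}$ and vanishes at $z_{2i}$ and $z_{2i+2}$. It therefore has a positive local maximum and a negative local minimum strictly between $z_{2i}$ and $z_{2i+2}$. Let $t_i$ be the maximum point for even $i$ and the minimum point for odd $i$. This sequence violates (A2). ∎

The output $o_a$ is constant between consecutive zeros of $h_a$. Replacing its value at each zero by its right limit makes it a step function and changes no distance $d_T$. We make this replacement from now on, and take the thresholded value of $\pi_1x_0$ as the initial value of $o_a$. Thus $o_a$ is a signal.

### 2.2. Continuity of the digital output

The following theorem handles mode switching and thresholding together.

**Theorem 2.** *Assume (A1) and (A2), and let $M,K$ be the constants belonging to $T$. All mode-switch signals $a,b$ satisfy*
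$$d_T(o_a,o_b)\le\lambda\bigl\{t\in[0,T] : |h_a(t)|\le 2Me^{KT}d_T(a,b)\bigr\}. \tag{2}$$
*Moreover, the map $a\mapsto o_a$ is continuous with respect to $d_T$.*

*Proof.* Let $\varphi=\|x_a-x_b\|$, and subtract the equations (1) for $a$ and $b$. The integrands differ by at most $K\varphi(\tau)$ where $a_\tau=b_\tau$, and by at most $2M$ elsewhere. Hence, for $t\in[0,T]$,
$$\varphi(t)\le g(t):=2M\,d_T(a,b)+K\int_0^t\varphi(\tau)\,d\tau .$$
Since $g'=K\varphi\le Kg$, the function $e^{-Kt}g(t)$ is nonincreasing. This gives Grönwall's bound $\varphi\le 2Me^{KT}d_T(a,b)$ on $[0,T]$.

If exactly one of $h_a(t)$ and $h_b(t)$ is positive, then $|h_a(t)|\le|h_a(t)-h_b(t)|\le\varphi(t)$. This proves (2).

As $r\downarrow0$, the sets $\{t\in[0,T]:|h_a(t)|\le r\}$ decrease to the zero set of $h_a$ in $[0,T]$, which is null by Lemma 1. So for fixed $a$, the right side of (2) tends to $0$ as $d_T(a,b)\to0$. ∎

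## 3. Continuity of Digitized Hybrid Gates

A gate obtains its mode-switch signal from delayed copies of its inputs.

**Definition 1 (Digitized hybrid gate, after [1]).** A gate $G$ with $c\ge1$ inputs consists of

- data $U,x_0,\xi,F$ satisfying (A1) and (A2),
- *pure delays* $\delta_1,\dots,\delta_c\ge0$, and
- a *choice function* $\beta:\{0,1\}^c\to F$.

Its *gate function* maps input signals $u=(u_1,\dots,u_c)$ to the output $o_a$, where
$$a_t=\beta\bigl(u_1(t-\delta_1),\dots,u_c(t-\delta_c)\bigr).$$

In [1], the state $x_0$ is tied to the initial values of the inputs. We keep both fixed and need no relation between them. We can now prove the main theorem, [1, Theorem 8]. Its case $c=1$ contains [1, Theorem 7] on involution channels.

**Theorem 3 (Continuity of gates).** *For fixed initial values of the inputs and every $T>0$, the gate function of a gate according to Definition 1 is continuous in the 1-norm on $[0,T]$.*

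*Proof.* Let the inputs $u,v$ produce the mode-switch signals $a,b$. If $a_t\ne b_t$ with $t\in[0,T]$, then $u_j(t-\delta_j)\ne v_j(t-\delta_j)$ for some $j$. Here $t-\delta_j\in[0,T]$, because the initial values agree. Hence $d_T(a,b)\le c\,d_T(u,v)$, and Theorem 2 applies. ∎

**Comparison of the hypotheses.** Three points in the wording of [1, Definition 1] call for comment. None of this discussion is used in our proofs. Both examples below have $U=(0,1)$, $x_0=\xi=1/2$, a single input with delay $0$, and the mode $x'=1-x$ for input $1$.

*(i) Critical points on the threshold.* The sign condition in (A2) is the one in [1]. Since $\operatorname{sgn}0=0$, it forbids a trajectory to rest on the threshold. Forbidding only strict alternation would not suffice. With the mode $x'=0$ for input $0$, the zero input gives output $0$, whereas every pulse at time $0$, however short, sets the output to $1$ forever.

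*(ii) Starting times.* The definition in [1] writes the initial condition of a trajectory at time $0$. For time-independent modes, this makes no difference. For time-dependent modes, the hypothesis must also cover trajectories that begin at a mode switch.

To see this, take the mode $x'=-2\max(1-t,0)\,x$ for input $0$. A trajectory of this mode started at time $0$ has critical points only for $t\ge1$, where it equals $x(0)/e<\xi$, so they do not alternate. Yet an input pulse on $[1,1+\Delta)$ leaves the state frozen at $1-(1-\frac1{2e})e^{-\Delta}$, which equals $\xi$ for $\Delta^*=\log(2-1/e)<1$. The output is identically $0$ for $\Delta=\Delta^*$, and it is $1$ from time $1+\Delta^*$ on for every $\Delta>\Delta^*$. Continuity on $[0,2]$ fails.

*(iii) Order of the critical points.* No order of the times $t_i$ is prescribed in [1]. Suppose that only increasing sequences are forbidden. The proof of Lemma 1 then shows that $h_a$ has no bounded strictly increasing sequence of zeros. Each positive zero thus has a zero-free interval immediately to its left. These intervals are disjoint, so the zeros form a countable, hence null, set. This is all that Theorems 2 and 3 need. Section 4 additionally needs gate outputs to be signals, which the definition in [1] stipulates.

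## 4. Composing Gates in Circuits

In this section, we extend Theorem 3 to circuits with feedback and then apply it to short-pulse filtration.

### 4.1. Executions and their continuity

**Circuits.** A *circuit* consists of finitely many gates, input ports and output ports. Each gate input and each output port is driven by exactly one gate or input port. The circuit is *strictly causal* if all its pure delays are positive, and it is a *forward circuit* if it has no directed cycle. All initial states and initial values are fixed.

**Executions.** Let $u$ be the vector of signals at the input ports. Let $s$ be a vector of signals, one per gate, with the prescribed initial values. Write $\Phi_u(s)$ for the vector of outputs that the gates produce when they read their inputs from $u$ and $s$. By Lemma 1, this is again such a vector of signals.

An *execution* for $u$ is a vector $s$ with $\Phi_u(s)=s$, and each output port copies the signal that drives it. Since an execution consists of signals, it has finitely many transitions in each bounded interval. The existence statement below therefore includes the absence of Zeno behavior.

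**Theorem 4 (Unique and continuous execution).** *A strictly causal circuit has exactly one execution for every input $u$. For fixed initial data and every $T>0$, this execution depends continuously on $u$ in the 1-norm on $[0,T]$.*

*Proof.* Let $\delta>0$ be a lower bound on the pure delays. If $s$ and $\tilde s$ agree on $[0,t)$, where $t\ge 0$, then they select the same modes on $[0,t+\delta)$. So $\Phi_u(s)$ and $\Phi_u(\tilde s)$ agree on $[0,t+\delta)$. Starting from the empty interval, we obtain
$$\Phi_u^k(s)=\Phi_u^k(\tilde s)\quad\text{on }[0,k\delta),\qquad\text{for all } s,\tilde s \text{ and } k\ge0. \tag{3}$$

Let $s^0$ consist of the signals that keep their initial values forever, and put $s^k=\Phi_u^k(s^0)$. By (3), $s^{k+1}=s^k$ on $[0,k\delta)$. Hence there is a vector of signals $s^*$ that agrees with $s^k$ on $[0,k\delta)$ for every $k$.

This vector is an execution, because $\Phi_u(s^*)=s^{k+1}=s^*$ on $[0,(k+1)\delta)$ for every $k$. Any execution $s$ satisfies $s=\Phi_u^k(s)$ for every $k$, so it equals $s^*$ by (3).

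By Theorem 3, the map $(u,s)\mapsto\Phi_u(s)$ is continuous with respect to $d_T$. By induction, so is each map $u\mapsto s^k$. Finally, for any fixed $k>T/\delta$ we have $s^*=s^k$ on $[0,T]$ for all $u$. ∎

The same conclusions hold for forward circuits, even with zero delays. One evaluates the gates in topological order and applies Theorem 3 to each.

### 4.2. Impossibility of bounded short-pulse filtration

The *zero signal* has initial value $0$ and no transitions. An *input pulse* of length $\Delta>0$ at time $T_0\ge0$ is the signal that equals $1$ exactly on $[T_0,T_0+\Delta)$. Following [1, 3, 4], a circuit *solves bounded SPF* if there are $\varepsilon,B>0$ such that:

- **F1)** It has a single input port and a single output port.
- **F2)** It maps the zero signal to the zero signal.
- **F3)** Some input pulse produces an output other than the zero signal.
- **F4)** For no input pulse is a rising output transition followed by a falling one within time $\varepsilon$.
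- **F5)** For every input pulse of length $\Delta$ at time $T_0$, all output transitions occur before $T_0+\Delta+B$.

**Theorem 5.** *No strictly causal circuit and no forward circuit of digitized hybrid gates solves bounded SPF. This remains true if F5 is required only of the first output transition.*

*Proof.* Suppose that such a circuit exists. Let the pulse in F3 have length $\Delta_0$ and start at time $T_0$, and put $T=T_0+\Delta_0+B+\varepsilon$. For $\Delta\in[0,\Delta_0]$, let $u_\Delta$ be the indicator of $[T_0,T_0+\Delta)$, let $w_\Delta$ be the resulting output, and set
$$m(\Delta)=\int_0^T w_\Delta(t)\,dt .$$
Since $d_T(u_\Delta,u_{\Delta'})=|\Delta-\Delta'|$, the function $m$ is continuous by Section 4.1. By F2, $m(0)=0$, and the common initial value of the outputs $w_\Delta$ is $0$.

If $w_\Delta$ is not the zero signal, its first transition is therefore rising. This transition occurs before $T-\varepsilon$ by F5, and the output then stays at $1$ for at least time $\varepsilon$ by F4. Hence $m(\Delta)\ge\varepsilon$.

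Thus $m(0)=0$ and $m(\Delta_0)\ge\varepsilon$, but $m$ takes no value in $(0,\varepsilon)$. This contradicts the intermediate value theorem. ∎

## 5. Conclusions

Under (A1) and (A2) and for fixed initial data, the continuity of a digitized hybrid gate follows from Grönwall's inequality and the fact that its analog signal spends no time on the threshold. The hypothesis on critical points enters only through Lemma 1, so any other condition that gives finitely many threshold times per bounded interval can replace it. With positive pure delays, the execution of a finite circuit on a bounded interval is a fixed finite iterate of its gate functions. This gives uniqueness and continuity at once, and with them the impossibility of bounded SPF.
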